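# THE PRICE OF HAMPEL'S HEURISTIC IN BIAS-ROBUST ESTIMATION

Claude

*Autonomous unpublished manuscript*

In 1993, R. D. Martin and R. H. Zamar found the monotone M-estimate of Gaussian location whose maximum bias under ε-contamination is smallest for a given efficiency. They observed numerically that it nearly coincides with Hampel's optimal estimate, which controls only the gross-error sensitivity, and asked whether this agreement persists in other models. We study that question with the scale known. For every positive, symmetric, log-concave density and every $\varepsilon<1/2$, Hampel's estimate has at most twice the maximum bias of any odd monotone M-estimate which is at least as efficient. The constant 2 is sharp: if only a smaller factor is allowed, the loss in variance is unbounded as the density and ε vary. For symmetric unimodal densities no factor holds uniformly in ε. In Gaussian regression through the origin no factor holds even for fixed ε. With a normal carrier and efficiency $e\to1$, the maximum bias of the Hampel–Krasker estimate grows at least like $\log[1/(1-e)]$, while the optimum among monotone GM-estimates grows like the square root of this quantity.

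## 1. Introduction

Let $F_0$ have a known symmetric density $f$, and suppose that a location parameter μ is to be estimated from data with distribution

$$F(x)=(1-\varepsilon)F_0(x-\mu)+\varepsilon H(x),\qquad 0<\varepsilon<1/2,\tag{1.1}$$

where $H$ is unrestricted. For an M-estimate with monotone score function ψ, let $V(\psi)$ be the asymptotic variance at $F_0$ and $B_\psi(\varepsilon)$ the maximum asymptotic bias over (1.1). The *global* problem is to

$$\text{minimize } B_\psi(\varepsilon)\quad\text{subject to}\quad V(\psi)\le v.\tag{1.2}$$

Hampel (1968, 1974) solved the *local* problem, in which the maximum bias is replaced by its slope at $\varepsilon=0$, the gross-error sensitivity (GES). His solution, a truncated likelihood score, is explicit and does not depend on ε. Much of bounded-influence theory rests on the expectation that it also nearly solves (1.2) [see Hampel, Ronchetti, Rousseeuw and Stahel (1986)]. This expectation is known as Hampel's heuristic.

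The closest earlier work is that of Martin and Zamar (1993). They solved (1.2) for Gaussian $f$, found by computation that the two solutions are very close, and raised the possibility that the same holds in more complicated models. Global problems which combine bias and variance in other ways were solved by Fraiman, Yohai and Zamar (2001). On shrinking neighborhoods, Ruckdeschel (2010) showed that scores of Hampel's form remain optimal to second order in the symmetric case.

There is also evidence against the heuristic. Croux (1994) constructed M-estimates of scale with breakdown point one half and arbitrarily high efficiency, a combination which Hampel's scale estimates lack. Yohai (1987) compared the biases of optimal bounded-influence regression estimates with those of MM-estimates, which belong to a different class. We know of no earlier bound, at fixed ε and over a class of models, on what is lost by solving the local problem in place of (1.2).

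Our main result (Theorem 1) is such a bound. If $f$ is positive and log-concave and $\psi_k$ is one of Hampel's scores, then every odd, bounded, monotone ψ satisfies

$$V(\psi)\le V(\psi_k)\quad\Longrightarrow\quad B_\psi(\varepsilon)\ge\tfrac12B_{\psi_k}(\varepsilon)\quad\text{for all }\varepsilon<1/2.\tag{1.3}$$

Thus global optimization can at best halve the bias. Section 4 shows that the constant is sharp, that at equal bias the two efficiencies can be near 1 and near 0, and that unimodality cannot replace log-concavity. Section 5 shows that the heuristic fails by an unbounded factor in Gaussian regression through the origin. Hampel's estimate has breakdown point one half in all of these examples, so the failures are not caused by breakdown.

## 2. Maximum bias and Hampel's estimates

**2.1. The maximum bias functional.** Two assumptions on the central density will be used.

(A1) $f$ is positive, even, absolutely continuous and nonincreasing on $[0,\infty)$.

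(A2) $\log f$ is concave.

Write $\ell=-f'/f$ and

$$P(a,b)=\int_a^b f,\qquad \langle\psi,\phi\rangle=\int_0^\infty\psi\phi f,\qquad\|\psi\|^2=\langle\psi,\psi\rangle,\qquad\beta=\frac{\varepsilon}{1-\varepsilon}.$$

Let Ψ be the class of odd nondecreasing functions with $\psi(\infty)=1$. Jumps are allowed, and functions which agree almost everywhere are identified. On $[0,\infty)$, each $\psi\in\Psi$ is the distribution function of a random variable $U\ge0$, and

$$\langle\psi,\ell\rangle=Ef(U),\qquad V(\psi)=\frac{\|\psi\|^2}{2\langle\psi,\ell\rangle^2},\qquad \mathrm{GES}(\psi)=\frac1{2\langle\psi,\ell\rangle}.\tag{2.1}$$

For $t\ge0$ let

$$g_\psi(t)=\int_{-\infty}^\infty\psi(x+t)f(x)\,dx=\int_0^\infty\psi(x)[f(x-t)-f(x+t)]\,dx=E\,P(U-t,U+t).\tag{2.2}$$

Under (A1) this function increases strictly and continuously from 0 to 1. When $\mu=0$, the asymptotic estimating equation is $g_\psi(t)=\beta\int\psi(x-t)\,dH(x)$. The integral is at most 1, and it approaches 1 as $H$ moves to infinity. Hence, as in Lemma 1 of Martin and Zamar (1993),

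$$B_\psi(\varepsilon)=g_\psi^{-1}(\beta).\tag{2.3}$$

**2.2. Hampel's estimates.** Under (A2) we take the right-continuous version of ℓ, which is nonnegative and nondecreasing on $[0,\infty)$. The scores which minimize the variance under a bound on the GES are the odd extensions of

$$\psi_k(x)=\min\{\ell(x)/k,\,1\},\qquad x>0,$$

where $k$ is finite and $0<k\le\ell(\infty)$. We call them the *Hampel scores*. If $k=\ell(\infty)$, the Cauchy–Schwarz inequality shows that $\psi_k$ is the unique minimizer of $V$ in Ψ, and (1.3) is trivial.

## 3. The factor two for log-concave models

Throughout this section (A1) and (A2) hold and $k<\ell(\infty)$. Rescaling the observations does not affect (1.3), so we take $k=1$. Put

$$p=\psi_1,\qquad c=\min\{x\ge0:\ell(x)\ge1\},\qquad q=\|p\|^2,\qquad D=\int_0^\infty(\ell-p)f.$$

Since $\ell=p$ on $[0,c)$, we have $0<D\le f(c)$.

The proof has two parts. The variance constraint limits the amount by which a competitor can exceed $p$. We then show that this amount is worth no more than the increase of $g_p$ between $t$ and $2t$.

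**3.1. The variance constraint.** Every $\psi\in\Psi$ satisfies $\langle\psi,\ell\rangle\le\langle\psi,p\rangle+D$, with equality for $\psi=p$. This is the truncation inequality behind Hampel's theorem. By (2.1), $V(\psi)\le V(p)$ therefore implies

$$(q+D)\|\psi\|\le q^{1/2}\,[\langle\psi,p\rangle+D].\tag{3.1}$$

Geometrically, (3.1) confines ψ to an ellipsoid with one focus at the origin. The next lemma uses the other focus.

**LEMMA 1.** *Let $p\ge0$ and $\psi\ge0$ be any square-integrable functions satisfying* (3.1), *with $q=\|p\|^2>0$ and $D>0$. Then $\|\psi\|\le\|p\|$, with equality only if $\psi=p$, and*

$$\langle\psi,(\psi-p)_+\rangle\le C:=\Big(\frac1q+\frac2D\Big)^{-1}.\tag{3.2}$$

**PROOF.** Inserting $\langle\psi,p\rangle\le q^{1/2}\|\psi\|$ in (3.1) gives $\|\psi\|\le q^{1/2}$. If equality holds, (3.1) gives $\langle\psi,p\rangle\ge q$, and so $\psi=p$.

Let $\kappa=2q/(2q+D)$ and $R=\kappa(q+D)q^{-1/2}$. Then $R\ge q^{1/2}$ and $R^2=\kappa^2q+2\kappa D$. By (3.1), $\kappa\langle\psi,p\rangle\ge R\|\psi\|-\kappa D$, whence

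$$\|\psi-\kappa p\|^2\le\|\psi\|^2-2R\|\psi\|+2\kappa D+\kappa^2q=(R-\|\psi\|)^2.$$

By the triangle inequality, the function $\psi+|\psi-\kappa p|$ has norm at most $R$. Its square equals $\kappa^2p^2+4\psi(\psi-\kappa p)_+$. Therefore

$$\langle\psi,(\psi-\kappa p)_+\rangle\le(R^2-\kappa^2q)/4=C,$$

and (3.2) follows because $\kappa<1$. □

If $j<k$, then $\psi_j\ge\psi_k$ on $(0,\infty)$. By the first assertion of the lemma, $V(\psi_j)\le V(\psi_k)$ is then possible only if $\psi_j=\psi_k$. Together with (2.2), this recovers the familiar fact that

$$V(\psi_k)\text{ is nonincreasing and }B_{\psi_k}(\varepsilon)\text{ is nondecreasing in }k.\tag{3.3}$$

**3.2. The gain from doubling the bias.** Fix $0<t<c$ and define

$$w(x)=f(x-t)-f(x+t),\qquad z=\max(t,c-t),\qquad b=\ell(z).$$

Then $w\ge0$ on $[0,\infty)$, $0<c-z\le t$ and $0\le b<1$. Our Lagrange multiplier for (3.2) will be

$$\lambda=\max_{0\le x\le c-t}\frac{P(|x-t|,\,x+t)}{f(x)}>0.$$

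**LEMMA 2.** *We have $\lambda f(c)\le2P(z,c)$ and $\lambda\le\min\{2\sinh t,\ 2te^{bt}\}$.*

**PROOF.** Let $0\le x\le c-t$, $x_1=\min(x,t)$ and $x_2=\max(x,t)$. Then $x_1\le c-z$ and $x\le x_2<c$. Using first monotonicity and then log-concavity,

$$\frac{P(x_2-x_1,x_2+x_1)}{f(x)}\le2\int_0^{x_1}\frac{f(x_2-s)}{f(x_2)}\,ds\le2\int_0^{x_1}\frac{f(c-s)}{f(c)}\,ds\le\frac{2P(z,c)}{f(c)}.$$

This is the first bound. Log-concavity also gives $f(x+s)\le f(x)e^{-\ell(x)s}$ for all real $s$. Since $\ell(x)\le b<1$, we obtain $\lambda\le2\int_0^t\cosh(bs)\,ds$, which implies the second bound. □

For $0<\alpha<1$, let $u=u(\alpha)=\min\{x\ge0:\ell(x)\ge\alpha\}$. This is the quantile function of $p$, and $u\le c$. Define

$$\sigma(\alpha)=P(u-2t,u+2t)-P(u-t,u+t)-\int_0^u[w(x)-\lambda\alpha f(x)]_+\,dx.$$

The first two terms are the contribution of level α to $g_p(2t)-g_p(t)$. The integral will bound a competitor's gain at that level, net of its Lagrangian cost.

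**LEMMA 3.** *With $v=\max(u,t)$,*

$$\sigma(\alpha)\ge P(v,v+2t).\tag{3.4}$$

*Moreover,*

$$\sigma(\alpha)\ge\frac{\lambda f(c)}2\times\begin{cases}1,&\alpha\le b,\\ \min(1,2\alpha t),&\alpha>b.\end{cases}\tag{3.5}$$

**PROOF.** Suppose first that $u\le t$. The integral in σ is at most $\int_0^uw=P(-t,t)-P(u-t,u+t)$. Since $P(u-2t,u+2t)$ is nonincreasing in $u\ge0$,

$$\sigma(\alpha)\ge P(-t,3t)-P(-t,t)=P(t,3t).$$

Suppose next that $u>t$. For $0\le x<u-t$ we have $\ell<\alpha$ on $[0,x+t]$, so

$$w(x)=\int_{|x-t|}^{x+t}\ell f\le\alpha\lambda f(x).$$

Consequently

$$\sigma(\alpha)=P(u+t,u+2t)+\int_{u-t}^u\big\{f(x-t)-[w(x)-\lambda\alpha f(x)]_+\big\}\,dx.\tag{3.6}$$

The integrand is at least $f(x+t)$, which completes the proof of (3.4).

If $\alpha\le b$, then $v\le z$. By (3.4) and Lemma 2,

$$\sigma(\alpha)\ge P(z,z+2t)\ge P(z,c)\ge\lambda f(c)/2.$$

If $\alpha>b$, then $u>z\ge t$ and (3.6) applies. Its integrand is at least $\min\{f(x-t),\lambda\alpha f(x)\}$. On the range of integration $0\le x\le c$ and $|x-t|\le z$. Hence $f(x)\ge f(c)$ and

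$$f(x-t)\ge f(z)\ge P(z,c)/t\ge\lambda f(c)/(2t).$$

Integration over an interval of length $t$ gives (3.5). □

The two bounds of Lemma 3 correspond to the two terms $1/q$ and $2/D$ in (3.2). We now combine them.

**LEMMA 4.** $\int_0^1\sigma(\alpha)\,d\alpha\ge\lambda C$.

**PROOF.** Put

$$S=\frac1\lambda\int_0^1\sigma(\alpha)\,d\alpha,\qquad\delta=\int_b^1(1-2\alpha t)_+\,d\alpha.$$

By (3.5) and $D\le f(c)$,

$$2S\ge(1-\delta)D\ge bD.\tag{3.7}$$

To compare $S$ with $q$, let $Q(x)=\int_x^\infty pf$ and $q_t=\int_t^\infty p^2f$. Since $p\le\ell$ and $p\le1$, both $Q$ and $-Q'$ are at most $f$. Thus, almost everywhere on $[v,v+2t]$,

$$-\frac d{dx}\big[(1-e^{x-v-2t})Q(x)\big]\le f(x).$$

Integrating gives $P(v,v+2t)\ge(1-e^{-2t})Q(v)$. By Fubini's theorem, $\int_0^1Q(v(\alpha))\,d\alpha=q_t$. Hence (3.4) yields

$$q_t\le\lambda S/(1-e^{-2t}).\tag{3.8}$$

On $[0,t]$ we have $p=\ell\le b$, so

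$$q-q_t\le p(t)[f(0)-f(t)]\le p(t)f(t)(e^{bt}-1).$$

Also $f(t)=Q(t)+D$, so that $p(t)f(t)\le q_t+bD\le q_t+2S$ by (3.7). Combining these inequalities with (3.8), we get

$$q\le MS,\qquad M=\frac{\lambda e^{bt}}{1-e^{-2t}}+2(e^{bt}-1).\tag{3.9}$$

By (3.7) and (3.9), $S/C=S/q+2S/D\ge1/M+1-\delta$. It remains to check that $\delta M\le1$.

If $t\le1/2$, then

$$\delta=(1-b)[1-(1+b)t]\le(1-b)e^{-(1+b)t}.$$

The bound $\lambda\le2\sinh t$ gives $M\le e^{(1+b)t}+2bte^{bt}\le(1+b)e^{(1+b)t}$. Thus $\delta M\le1-b^2$.

If $t>1/2$, put $h=bt$. When $h\ge1/2$ we have $\delta=0$. Otherwise

$$\delta=(1-2h)^2/(4t)\le e^{-4h}/(4t).$$

The bounds $\lambda\le2te^h$ and $1-e^{-2t}>1/2$ give $M\le4t(e^{2h}+e^h-1)\le4te^{3h}$. Again $\delta M\le1$. □

**3.3. The main inequality.**

**THEOREM 1.** *Assume* (A1) *and* (A2). *If $\psi_k$ is a Hampel score and $\psi\in\Psi$ satisfies $V(\psi)\le V(\psi_k)$, then $g_\psi(t)\le g_{\psi_k}(2t)$ for all $t>0$. Consequently,*

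$$B_{\psi_k}(\varepsilon)\le2B_\psi(\varepsilon)\qquad\text{for all }0<\varepsilon<1/2.$$

**PROOF.** As explained above, we may take $k=1<\ell(\infty)$. If $t\ge c$, each interval $(u-2t,u+2t)$ with $0\le u\le c$ contains $(-t,t)$. Then $g_p(2t)\ge P(-t,t)\ge g_\psi(t)$.

Let $t<c$. At each $x>0$ where $\psi>p$,

$$(\psi-p)w-\lambda\psi(\psi-p)f=\int_p^\psi(w-\lambda\psi f)\,d\alpha\le\int_p^1(w-\lambda\alpha f)_+\,d\alpha.$$

Integrate over these $x$, and note that $\alpha>p(x)$ exactly when $x<u(\alpha)$. By (2.2) and Lemma 1,

$$g_\psi(t)-g_p(t)\le\int_0^\infty(\psi-p)_+w\le\lambda C+\int_0^1\!\!\int_0^{u(\alpha)}(w-\lambda\alpha f)_+\,dx\,d\alpha.$$

By the last expression in (2.2), the double integral equals $g_p(2t)-g_p(t)-\int_0^1\sigma$. Lemma 4 now gives $g_\psi(t)\le g_p(2t)$. The bias inequality follows from (2.3) on taking $t=B_\psi(\varepsilon)$. □

## 4. Lower bounds for location

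**4.1. The constant is sharp.** Theorem 1 says that a Hampel estimate loses no efficiency if it is allowed twice the bias. With any smaller allowance, the loss can be arbitrarily large.

**THEOREM 2.** *Let $0<\varepsilon<1/2$, $1\le K<1/\beta$ and $1\le A<2/(1+\sqrt{K\beta})$. There are a density satisfying* (A1) *and* (A2) *and a score $\psi\in\Psi$ such that, for every Hampel score,*

$$B_{\psi_k}(\varepsilon)\le A\,B_\psi(\varepsilon)\quad\Longrightarrow\quad V(\psi_k)>K\,V(\psi).$$

*In particular, any $1\le A<2$ and any $K\ge1$ are possible when ε is small enough.*

**PROOF.** Choose $\eta\in(\sqrt{K\beta},1)$ with $2/(1+\eta)>A$, and let

$$f(x)\propto\exp\{-\tau|x|-(|x|-1)_+/\tau\}.$$

For small τ, the Hampel score $p$ with $k=k_0=\tau/\eta$ equals η on $(0,1)$ and 1 on $(1,\infty)$. Take $\psi(x)=\operatorname{sgn}(x)1\{|x|>1-\beta\}$.

As $\tau\to0$, $f$ tends to $1/2$ uniformly on $[-1,1]$, and the mass outside this interval vanishes. By (2.1), $V(p)\to\eta^2$ and $V(\psi)\to\beta$. By (2.2), for $0\le t\le1$,

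$$g_p(t)\to(1+\eta)t/2,\qquad g_\psi(t)\to[t+\min(t,\beta)]/2.$$

Hence $B_p(\varepsilon)\to2\beta/(1+\eta)$ and $B_\psi(\varepsilon)\to\beta$, both limits being less than 1. For small τ we therefore have $V(p)>KV(\psi)$ and $B_p(\varepsilon)>AB_\psi(\varepsilon)$. By (3.3), the first inequality persists for $k\le k_0$ and the second for $k\ge k_0$. □

The loss is substantial at ordinary levels of contamination. With $K=1$, the limiting ratio $2/(1+\sqrt\beta)$ is 1.82 at $\varepsilon=0.01$, 1.63 at $\varepsilon=0.05$ and 1.50 at $\varepsilon=0.10$.

**4.2. Efficiency at equal bias.** The dual of (1.2) fixes the maximum bias and maximizes the efficiency $1/[I\,V(\psi)]$, where $I$ is the Fisher information. In this form the heuristic fails at every ε, within a classical family.

**THEOREM 3.** *Fix $0<\varepsilon<1/2$ and let $f(x)\propto\exp(-|x|^r)$. As $r\to\infty$, there are scores $\psi\in\Psi$ with efficiency tending to 1 such that every Hampel score with $B_{\psi_k}(\varepsilon)\le B_\psi(\varepsilon)$ has efficiency $O(r^{-1/3})$.*

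**PROOF.** If $X$ has density $f$, then $|X|^r$ has the gamma distribution with shape $1/r$. Thus $I=r^2\Gamma(2-1/r)/\Gamma(1/r)\sim r$. The $L^1$ distance from $f$ to the uniform density on $[-1,1]$ is $O(1/r)$.

The Hampel scores are $p_c(x)=\min\{(x/c)^{r-1},1\}$, $x>0$, and the corresponding variable $U$ has $E|U-c|=c/r$. So, for $c\to1$ and $t\to2\beta$, (2.2) gives

$$g_{p_c}(t)=(1-c+t)/2+O(1/r),\qquad g_{\rm sgn}(t)=\min(t,1)+O(1/r).\tag{4.1}$$

Put $\eta=r^{-2/3}$, $\gamma=\min(\beta,1-\beta)$, $c_1=(\log r)^{1/r}=1+o(\eta)$ and

$$\psi=\eta\operatorname{sgn}+(1-\eta)p_{c_1}.$$

With $k=rc_1^{r-1}\le r\log r$, we have

$$E(\ell-kp_{c_1})^2\le E\big[\ell^2\,1\{|X|^r>\log r\}\big]=o(I),\qquad|k\psi-kp_{c_1}|\le k\eta=o(I^{1/2}).$$

The efficiency of ψ is its squared correlation with ℓ, so it tends to 1.

Now let $t=2\beta-\gamma\eta$ and $c_2=1-\gamma\eta/2$. By (4.1),

$$g_\psi(t)=\beta+\gamma\eta/2+o(\eta),\qquad g_{p_{c_2}}(t)=\beta-\gamma\eta/4+o(\eta).$$

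Thus $p_{c_2}$ has larger maximum bias than ψ for large $r$. By (3.3), a Hampel score with no more bias than ψ has variance at least

$$V(p_{c_2})\ge\frac{P(c_2,\infty)}{2f(0)^2}\sim\frac{\gamma\eta}2.$$

Its efficiency is therefore $O(1/(r\eta))$. □

**4.3. Unimodal models.** The minimax bias property of the median [Huber (1964)] needs only symmetry and unimodality. Theorem 1 does not extend that far. To identify the solution of Hampel's problem in Ψ, we replace ℓ by a monotone version, as Feng, Kao, Xu and Samworth (2024) do in the problem without a GES bound.

**THEOREM 4.** *For every sufficiently small ε, there are a density satisfying* (A1) *and scores $p,\psi\in\Psi$ with the following properties. The score $p$ is the unique minimizer of $V$ in Ψ under the bound $\mathrm{GES}\le\mathrm{GES}(p)$, while*

$$V(\psi)<V(p),\qquad\frac{B_p(\varepsilon)}{B_\psi(\varepsilon)}\ge\frac1{130\,\varepsilon\log(1/\varepsilon)}.$$

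**PROOF.** Let $c=1/(10\beta)$, $\eta=\beta/2=1/(20c)$ and $T=3\log c$. Take $f(x)\propto h(|x|)$, where

$$h(x)=\begin{cases}e^{-x}+c^{-3},&0\le x\le c,\\ h(c)e^{-c^2(x-c)},&x>c.\end{cases}$$

Let $p=\eta$ on $(0,c)$. Let $\psi=\eta/2$ on $(0,T)$ and $\psi=3\eta$ on $(T,c)$. Both scores equal 1 beyond $c$. Put $N=\int_0^ch$ and $\omega=h(0)-h(c)$. Both tend to 1 as $\varepsilon\to0$.

We first verify the optimality of $p$. On $(0,c)$ the function ℓ is decreasing, with $f$-weighted average $\omega/N$. Let $\ell^*$ equal this average on $(0,c)$ and equal $\ell=c^2$ beyond $c$. Then $\langle\phi,\ell\rangle\le\langle\phi,\ell^*\rangle$ for all $\phi\in\Psi$, with equality for $p$. Moreover, $p=\min(\ell^*/k,1)$ with $k=\omega/(N\eta)<c^2$.

It follows that any $\phi\in\Psi$ with $V(\phi)\le V(p)$ satisfies (3.1), with $q=\|p\|^2$ and $D=\int_0^\infty(\ell^*/k-p)f$. If $\phi\ne p$, Lemma 1 gives

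$$\langle\phi,\ell\rangle\le k[\langle\phi,p\rangle+D]<k(q+D)=\langle p,\ell\rangle.$$

So φ has a larger GES than $p$, as required.

To compare the variances we may compute (2.1) with $h$ in place of $f$. Since $h(c)\sim c^{-3}$, $\int_T^ch\sim c^{-2}$ and $\int_c^\infty h\sim c^{-5}$,

$$\|p\|^2\ge\eta^2N,\qquad\langle p,\ell\rangle=\eta\omega+h(c)=\eta\omega\Big[1+\frac{20+o(1)}{c^2}\Big],$$

$$\|\psi\|^2=\frac{\eta^2N}4\Big[1+\frac{35+o(1)}{c^2}\Big],\qquad\langle\psi,\ell\rangle\ge\frac{\eta\omega}2+h(c)=\frac{\eta\omega}2\Big[1+\frac{40+o(1)}{c^2}\Big].$$

Hence $V(\psi)/V(p)\le1-[5+o(1)]c^{-2}<1$.

Finally, (2.2) gives, for small ε,

$$g_\psi(2T)\ge3\eta P(-T,T)>\beta,\qquad g_p(c/2)\le\eta+P(c/2,\infty)=\eta+O(c^{-2})<\beta.$$

The ratio of the biases thus exceeds $c/(12\log c)$, which implies the stated bound. □

## 5. Regression through the origin

**5.1. GM-estimates.** Let $y=\theta x+Z$, where $Z$ is standard normal and independent of the real carrier $x$. Put $\rho=|x|$, and assume that $\rho>0$ almost surely and $m=E\rho^2<\infty$. A fraction ε of the pairs $(x,y)$ may come from an arbitrary distribution. A *monotone GM-estimate* solves

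$$\sum_i\operatorname{sgn}(x_i)\,\chi(y_i-\theta x_i,|x_i|)=0,$$

where χ is odd and nondecreasing in its first argument and $\sup\chi=1$. The argument for (2.3) shows that its maximum bias is

$$\inf\{t\ge0:g_\chi(t)\ge\beta\},\qquad g_\chi(t)=E\chi(Z+t\rho,\rho)$$

[compare Martin, Yohai and Zamar (1989)]. Its efficiency is the squared correlation of $\chi(Z,\rho)$ with $W=\rho Z$. Equivalently,

$$m[1-\mathrm{EFF}(\chi)]=\min_aE[W-a\chi(Z,\rho)]^2.\tag{5.1}$$

Let $H_k$ denote truncation at $\pm k$. The local problem is solved by the Hampel–Krasker scores $\chi_k(z,\rho)=H_k(\rho z)/k$ [Krasker (1980)]. Their efficiency is nondecreasing in $k$, by the proof of (3.3) with $|W|$ in place of ℓ.

Fix $0<\varepsilon<1/2$. Let $B^*(e)$ be the infimum of the maximum bias over monotone GM-estimates with efficiency at least $e$. Let $B^H(e)$ be the corresponding infimum over Hampel–Krasker estimates.

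**5.2. High efficiency.**

**THEOREM 5.** *Suppose that $x$ is unbounded and $E|x|^3<\infty$, and put $\Lambda=\log[1/(1-e)]$. There are positive constants $C_1$ and $C_2$, depending on ε and the law of $x$, such that as $e\to1$,*

$$C_1\Lambda^{1/2}\le B^*(e)\le C_2\Lambda^{1/2},\qquad B^H(e)/B^*(e)\to\infty.$$

*If $x$ is standard normal, then $B^H(e)\ge[\beta-o(1)]\Lambda$.*

**PROOF.** Write $\delta=1-e$ and $L(k)=E(|W|-k)_+^2$. For every $R>0$,

$$L(k)\ge\Pr(\rho>R)\,\Pr\{|Z|>(k+1)/R\}.\tag{5.2}$$

*The Hampel–Krasker estimates.* Since $g_{\chi_k}(t)\le tm/k$, the maximum bias of $\chi_k$ is at least $\beta k/m$. By (5.1) and the Cauchy–Schwarz inequality,

$$m[1-\mathrm{EFF}(\chi_k)]=L(k)-\frac{k^2[E(|W|-k)_+]^2}{EH_k^2(W)}\ge L(k)\Big[1-\frac{k^2\Pr(|W|>k)}{EH_k^2(W)}\Big].$$

The last bracket tends to 1 as $k\to\infty$. As $e\to1$, the requirement $\mathrm{EFF}(\chi_k)\ge e$ forces $k\to\infty$, and hence $\Lambda\le\log[1/L(k)]+O(1)$.

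Since $R$ in (5.2) may be arbitrarily large, $\Lambda=o(k^2)$. Thus $B^H(e)/\Lambda^{1/2}\to\infty$. For standard normal $x$, the choice $R=(k+1)^{1/2}$ gives $\Lambda\le[1+o(1)]k$, which proves the last assertion.

*The upper bound for $B^*$.* Let $K=\delta^{-2}$, $v=4\Lambda^{1/2}$ and

$$\chi(z,\rho)=\begin{cases}\chi_K(z,\rho),&|z|\le v,\\ \operatorname{sgn}(z),&|z|>v.\end{cases}\tag{5.3}$$

Then

$$E(W-K\chi)^2\le L(K)+K^2\Pr(|Z|>v)\le\delta^2E|W|^3+2\delta^4=o(\delta),$$

so $\mathrm{EFF}(\chi)\ge e$ for $e$ near 1. Choose $r>0$ with $\Pr(\rho>r)>\beta$. Applying (2.2) conditionally on ρ gives, for $e$ near 1,

$$g_\chi(2v/r)\ge\Pr(\rho>r)\Pr(|Z|<v)>\beta.$$

Hence $B^*(e)\le8\Lambda^{1/2}/r$.

*The lower bound for $B^*$.* Let $\mathrm{EFF}(\chi)\ge e$, and choose $a>0$ with $E(W-a\chi)^2\le\delta m$. Since $|\chi|\le1$, we have $L(a)\le\delta m$. By (5.2) with $R=1$, this implies $a\ge\Lambda^{1/2}$ for $e$ near 1.

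Now choose $R$ with $\Pr(\rho>R)\le\beta/2$. A Gaussian change of measure and the Cauchy–Schwarz inequality give

$$a\,g_\chi(t)\le\frac{a\beta}2+E\big[1\{\rho\le R\}\,a\chi(Z,\rho)\exp(t\rho Z-t^2\rho^2/2)\big]\le\frac{a\beta}2+tm+(\delta m)^{1/2}\exp(t^2R^2/2).$$

Take $t=C_1\Lambda^{1/2}$ with $0<C_1<\min\{1/R,\beta/(2m)\}$. The last term tends to 0, so $g_\chi(t)<\beta$ for $e$ near 1, uniformly in χ. □

The score (5.3) shows what the local criterion misses. Observations with small leverage carry little information, so the Hampel–Krasker estimate responds weakly even when their residuals are large. Giving such residuals the full score costs almost no efficiency, because they hardly occur at the model. When contamination has moved the fit, they occur in large numbers and pull it back.

**5.3. Fixed efficiency.** The same effect occurs at a fixed efficiency, such as 95%, when the leverages are very unequal.

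**THEOREM 6.** *Fix $2/\pi<e<1$. Let $\rho=R$ with probability $\beta/2$ and $\rho=1$ otherwise. As $R\to\infty$, $B^*(e)$ stays bounded, while $\liminf B^H(e)/R>0$.*

**PROOF.** For fixed $c>0$, the efficiency of $\chi_{cR}$ tends to $[EZH_c(Z)]^2/EH_c^2(Z)$. This limit tends to $2/\pi$ as $c\to0$, so we can fix $c$ to make it less than $e$. For large $R$, efficiency $e$ then requires $k>cR$. Since $g_{\chi_k}(t)\le\beta/2+t/k$, we obtain $B^H(e)\ge\beta cR/2$.

Next let $\chi(z,R)=H_v(z)/v$, and let $\chi(z,\rho)=\operatorname{sgn}(z)1\{|z|>v\}$ for $\rho\ne R$. As $R\to\infty$, its efficiency tends to

$$\frac{[EZH_v(Z)]^2}{EH_v^2(Z)+(2/\beta-1)v^2\Pr(|Z|>v)},$$

which exceeds $e$ for a large fixed $v$. For all $R\ge1$ we have $g_\chi(t)\ge\Pr(|Z-v|<t)$, so the maximum bias is bounded in $R$. □

## 6. Concluding remarks

The inequality $g_\psi(t)\le g_{\psi_k}(2t)$ holds for all $t$, so it can be averaged over a carrier. The factor two therefore remains valid among regression scores of the product form $a(\rho)\psi(z)$ with a common weight function $a\ge0$. The failures in Section 5 come from the way Hampel's criterion allocates influence among different leverages.

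Theorem 1 compares M-estimates with one another. Some restriction of this kind is needed: an example in Section 5 of Martin and Zamar (1993), due to a referee, has full Gaussian efficiency and nearly the bias of the median. Our factor two is also distinct from that of Donoho and Liu (1988), which compares minimum distance functionals with the minimax bias and involves no efficiency constraint.

Three questions are left open. For a fixed ε, our results place the worst ratio over log-concave models between $2/(1+\sqrt\beta)$ and 2 without determining it. For the Gaussian location model alone, the computations of Martin and Zamar suggest a constant much closer to 1. Finally, we have assumed throughout that the scale is known, and we make no claim that the constant 2 survives its estimation.
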